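\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\smt}{\operatorname{smt}}
\newcommand{\mst}{\operatorname{mst}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Exp}{\mathbb{E}}

\begin{document}

\title{Neighbors share a merge: a faster exact Steiner tree algorithm for small integer costs and for perturbed real costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a deterministic exact algorithm for the Steiner tree problem in undirected graphs with positive integer edge costs.
For $n$ vertices, $m$ edges and $k$ terminals, it runs in time $\bigO(2.45^k\sqrt{W}\,n+2^k(n\log n+m))$, where $W$ is the average cost of an edge of a minimum spanning tree.
Its first term replaces the term $3^kn$ in the bounds of Erickson, Monma and Veinott and of Hougardy, Silvanus and Vygen, and is exponentially smaller whenever $W\le 1.49^k$.
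For real costs drawn independently from densities on $[0,1]$ that are bounded by a known number $\phi$, we find an optimum tree in expected time $\bigO(2.45^k\sqrt{\phi mn}+2^k(n\log n+m))$.
Both results rest on sharing the work of the merge step among nearby vertices.
For unrestricted worst-case costs, we do not improve the known exact bounds.
\end{abstract}

\section{Introduction}

An instance of the Steiner tree problem consists of a connected undirected graph $G$, edge costs $c:E(G)\to\mathbb{R}_{>0}$ and a set $R\subseteq V(G)$ of terminals.
The task is to find a cheapest tree in $G$ that contains $R$.
Edges of cost zero can be contracted, so we exclude them.
The problem is NP-hard \cite{karp}.

Throughout, $n=|V(G)|$, $m=|E(G)|$ and $k=|R|\ge2$.
The dynamic program of Dreyfus and Wagner \cite{dreyfus} was implemented by Erickson, Monma and Veinott \cite{emv} to run in time
\begin{align}\label{eq:old}
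\bigO(3^kn+2^k(n\log n+m)).
\end{align}
Hougardy, Silvanus and Vygen \cite{hsv} attain the same bound with their goal-oriented Dijkstra-Steiner algorithm.
The second term of (\ref{eq:old}) pays for shortest path computations.
The first pays for the \emph{merge step}, which tries, at each vertex, every way of combining two partial solutions.

Bases well below 3 are known at the price of a higher degree in $n$.
Fuchs, Kern and Wang \cite{fkw} obtain the base $2.684$, and Fuchs et al.\ \cite{fuchs} obtain $2+\delta$ with a degree that grows as $\delta$ tends to zero.
Vygen \cite{vygen} achieves $\bigO(nk2^{k+\log_2k\log_2n})$.
For integer costs of at most $C$, Bj\"orklund et al.\ \cite{bhkk} use fast subset convolution to get a run time of $2^kn^2C+nm\log C$, up to factors polynomial in $k$ and $\log(nC)$; see also Nederlof \cite{nederlof}.
Their time per vertex is proportional to the range of the numbers that are merged, and this range can be of order $n$ even for unit costs.
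For very large $k$, Hajiaghayi and Mittal \cite{hm} recently gave an algorithm that is subexponential in $n$, for integer costs with at most $n^{1-\delta}$ bits.

With a near-linear dependence on the size of the graph, the base 3 has been beaten only slightly.
Building on the subcubic min-plus product of Alman and Vassilevska Williams \cite{avw}, Stoian \cite{stoian} computes min-sum subset convolutions of integers with the base $2.9987$ by a randomized and $2.9997$ by a deterministic algorithm.
These algorithms can be used for the merge step, and faster min-plus products lower the constants further.
However, covering the merge step by square min-plus products of exponent $3-\varepsilon$ gives the base $3\cdot2^{-\varepsilon/3}$, which reaches $2.45$ only if $\varepsilon>0.87$.

We show that for positive integer costs an optimum Steiner tree can be found deterministically in time
\begin{align}\label{eq:new}
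\bigO(2.45^k\sqrt W\,n+2^k(n\log n+m)),
\end{align}
where $W$ is the average edge cost in a minimum spanning tree of $G$ (Theorem~\ref{thm:main}).
Edges outside this tree may be arbitrarily expensive.
For bounded $W$, and in particular for unit costs, this is (\ref{eq:old}) with $3$ replaced by $2.45$.
If moreover $k\le3.4\log_2n$, then $2.45^kn\le2^kn^2$, and (\ref{eq:new}) is the best bound that we know of.
For real costs that are drawn independently from densities on $[0,1]$ bounded by a known number $\phi$, we find an optimum tree in expected time $\bigO(2.45^k\sqrt{\phi mn}+2^k(n\log n+m))$ (Theorem~\ref{thm:smoothed}).
For arbitrary worst-case costs, our method gives no improvement of the exact bound (\ref{eq:old}).

The idea is as follows.
Let $\smt(Y)$ be the cost of an optimum Steiner tree for a vertex set $Y$, and let $d$ denote distances in $(G,c)$.
For all $I\subseteq R$ and all vertices $u$ and $v$,
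\begin{align*}
|\smt(I\cup\{u\})-\smt(I\cup\{v\})|\le d(u,v).
\end{align*}
Hence nearby vertices face almost the same merge problem.
Fast subset convolution can count the combinations by their cost modulo a number $p$ in time about $2^kp$.
This does not yet reveal the optimum, since about $3^k/p$ expensive combinations have misleading residues.
Finding these takes time $3^k$, but we need to search for them only once in a region of diameter $p$.
For unit costs, the average time per vertex is then about $2^kp+3^k/p$, and the best $p$ gives the base $\sqrt6<2.45$.

Counting modulo a prime and subtracting false positives, which are maintained over a sequence of scales, is the method of Chi, Duan, Xie and Zhang \cite{cdxz} for monotone min-plus products and convolutions.
It continues the work on bounded differences in \cite{bgsv,cl}, and it has recently been derandomized \cite{jpsx}.
Building a modulus deterministically from small factors is known from \cite{cl,fkp}.
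We carry this method over to the merge step, with a walk around a spanning tree in the role of the monotone sequence.
We use a deterministic variant whose overhead is independent of the magnitude of the numbers, which keeps the first term of (\ref{eq:new}) exactly linear in $n$.

Section~\ref{sec:algorithm} describes the labeling algorithm and reduces its analysis to the merge step.
Section~\ref{sec:merging} implements this step and proves (\ref{eq:new}).
Section~\ref{sec:pruning} adds a pruning rule and treats perturbed real costs.
We conclude with a discussion in Section~\ref{sec:discussion}.

\section{The Algorithm}\label{sec:algorithm}

Fix a minimum spanning tree $T_0$ of $G$.
Let $\mst(G)$ be its cost, and let $W=\mst(G)/(n-1)$.
Besides the instance, the algorithm takes a rounding unit $\eta>0$ and a set $X$ with $R\subseteq X\subseteq V(G)$, the vertices at which partial solutions may be merged.
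For integer costs we will use $\eta=1$ and $X=V(G)$.

As in (\ref{eq:old}), arithmetic operations take constant time.
We apply them to sums of costs and to integers with $\bigO(k+\log(n+\mst(G)/\eta))$ bits.
They include division with rounding and rounding to a power of two.
Arithmetic on longer integers is charged by its bit complexity.

\begin{definition}
A \emph{table} is a function $g:2^R\to\mathbb{Z}_{\ge0}$, and $\|g-h\|=\max_J|g(J)-h(J)|$ is the \emph{distance} of two tables.
A \emph{split} is an ordered pair $\sigma=(J,J')$ of disjoint nonempty subsets of $R$.
We write $I(\sigma)=J\cup J'$ and $g(\sigma)=g(J)+g(J')$.
For $I\subseteq R$ with $|I|\ge2$, let
\begin{align*}
g^*(I)=\min\{g(\sigma): I(\sigma)=I\}.
\end{align*}
The \emph{slack} of $\sigma$ for $g$ is $s_g(\sigma)=g(\sigma)-g^*(I(\sigma))\ge0$.
\end{definition}

There are fewer than $3^k$ splits.
The procedure \texttt{merge}$(g_1,\dots,g_N)$, which is the subject of Section~\ref{sec:merging}, returns $g_1^*,\dots,g_N^*$.
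Its run time will depend on the numbers
\begin{align}\label{eq:delta}
\delta_j=\max(1,\|g_j-g_{j-1}\|)\qquad(j=1,\dots,N),\quad\text{where } g_0\equiv0 .
\end{align}

The algorithm is given in Figure~\ref{fig:algorithm}.
It follows \cite{emv} and computes labels $l(v,I)$ in order of increasing $|I|$.
The main difference is that all vertices of $X$ are handed to the merge step together, in an order that keeps consecutive tables close.

\begin{figure}[t]
\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Input:} An instance $(G,c,R)$, a set $X$ with $R\subseteq X\subseteq V(G)$, and $\eta>0$.\\
\textbf{Output:} A Steiner tree for $R$, and labels $l(v,I)$ for $v\in V(G)$ and $\emptyset\ne I\subseteq R$.
\begin{enumerate}
\item Let $v_1,\dots,v_N$ be the vertices of $X$ in the order in which a depth-first search of $T_0$ first visits them.
\item Set $l(v,\{t\}):=d(v,t)$ for all $v\in V(G)$ and $t\in R$.
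\item For $i:=2,\dots,k$:
\begin{enumerate}[(a)]
\item For $j=1,\dots,N$, let $g_j(J):=\lceil l(v_j,J)/\eta\rceil$ if $0<|J|<i$, and $g_j(J):=0$ otherwise.
\item Call \texttt{merge}$(g_1,\dots,g_N)$.
\item For each $I\subseteq R$ with $|I|=i$, use one run of Dijkstra's algorithm to set
\[ l(v,I):=\min_{1\le j\le N}\bigl(d(v,v_j)+\eta\,g_j^*(I)\bigr)\quad\text{for all }v\in V(G). \]
\end{enumerate}
\item Choose $r_0\in R$. Backtrack from $l(r_0,R)$ and return a spanning tree of the resulting subgraph.
\end{enumerate}
\end{minipage}}
\caption{The labeling algorithm}
\label{fig:algorithm}
\end{figure}

\begin{lemma}\label{lem:labels}
Let $u,v\in V(G)$ and $\emptyset\ne I\subseteq R$.
\begin{enumerate}[(a)]
\item $|l(u,I)-l(v,I)|\le d(u,v)$ and $l(v,I)\le|I|(\mst(G)+\eta)$.
\item Backtracking from $l(v,I)$ yields a connected subgraph of cost at most $l(v,I)$ that contains $I\cup\{v\}$.
\item Let $T$ be a tree in $G$ that contains $I$ and is rooted at $v$.
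If every vertex with at least two children in $T$ belongs to $X$, then $l(v,I)\le c(E(T))+2(|I|-1)\eta$.
If in addition all costs are multiples of $\eta$, then $l(v,I)\le c(E(T))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first inequality in (a) holds because $l(\cdot,I)$ is a minimum of functions of the form $d(\cdot,x)+\text{const}$.
The other claims are clear for $|I|=1$, and we use induction on $|I|$.

For the second inequality in (a), choose $t\in I\subseteq X$.
The split $(\{t\},I\setminus\{t\})$ at the vertex $t$ gives $l(v,I)\le d(v,t)+l(t,I\setminus\{t\})+\eta$, and $d(v,t)\le\mst(G)$.

For (b), let $j$ attain the minimum in step 3(c), and let $(J,J')$ attain $g_j^*(I)$.
Backtracking takes the union of a shortest $v$-$v_j$-path and the subgraphs for $l(v_j,J)$ and $l(v_j,J')$.
Its cost is at most $d(v,v_j)+l(v_j,J)+l(v_j,J')\le l(v,I)$.

For (c), let $x$ be the lowest common ancestor of $I$ in $T$.
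If $x\in I$, let $T_1$ consist of $x$ alone.
Otherwise at least two children of $x$ have elements of $I$ in their subtrees, and we let $T_1$ consist of one of these subtrees together with its edge to $x$.
In both cases $x\in X$.
Let $T_2$ consist of $x$ and the part of its subtree that is not in $T_1$.
Put $J=I\cap V(T_1)$ and $J'=I\setminus J$.
Then $(J,J')$ is a split, and the edge-disjoint trees $T_1$ and $T_2$, rooted at $x$, satisfy the hypothesis for $J$ and $J'$.
Each of the two roundings costs at most $\eta$, so
\begin{align*}
l(v,I)&\le d(v,x)+l(x,J)+l(x,J')+2\eta\\
&\le d(v,x)+c(E(T_1))+c(E(T_2))+2(|I|-1)\eta\\
&\le c(E(T))+2(|I|-1)\eta .
\end{align*}
If all costs are multiples of $\eta$, then so are all labels, and rounding costs nothing.
\qed
\end{proof}

\begin{theorem}\label{thm:correct}
Suppose that $X$ contains all vertices of degree at least three of some optimum Steiner tree.
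Then the algorithm returns a Steiner tree of cost at most $\smt(R)+2k\eta$.
If all costs are multiples of $\eta$, this tree is optimum.
\end{theorem}

\begin{proof}
Root the optimum tree at $r_0\in X$.
Every other vertex with two or more children has degree at least three.
Now apply parts (c) and (b) of Lemma~\ref{lem:labels}.
\qed
\end{proof}

We will also need the \emph{unrounded version} of the algorithm, which merges the labels themselves by enumerating all splits at each vertex of $X$.
By the same proof, it finds an optimum tree under the assumption on $X$ in Theorem~\ref{thm:correct}.
It takes time $\bigO(3^k|X|+2^k(n\log n+m))$.

\begin{theorem}\label{thm:overhead}
Apart from its $k-1$ calls of \texttt{\upshape merge}, the algorithm takes time $\bigO(2^k(n\log n+m))$.
In each call,
\begin{align*}
\delta_1\le k\Bigl(\frac{\mst(G)}{\eta}+2\Bigr)\qquad\text{and}\qquad
\delta_j\le\Bigl\lceil\frac{d(v_{j-1},v_j)}{\eta}\Bigr\rceil\quad\text{for }j\ge2 .
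\end{align*}
Moreover, every edge of $T_0$ lies on at most two of the $v_{j-1}$-$v_j$-paths in $T_0$.
\end{theorem}

\begin{proof}
With Fibonacci heaps \cite{fibheap}, computing $T_0$ and each of the fewer than $2^k$ runs of Dijkstra's algorithm take time $\bigO(n\log n+m)$.
Step 3(a) only has to fill in the entries with $|J|=i-1$.
Backtracking follows fewer than $2k$ stored shortest paths, and it recovers each of the $k-1$ splits in time $\bigO(2^k)$.

The bounds on $\delta_j$ follow from Lemma~\ref{lem:labels}(a) and $|\lceil x\rceil-\lceil y\rceil|\le\lceil|x-y|\rceil$.
The last claim holds because the vertices of $X$ below any edge of $T_0$ are consecutive in the order of step 1.
\qed
\end{proof}

\section{Merging}\label{sec:merging}

We now implement \texttt{merge}.
If $g$ and $h$ are tables with $\|g-h\|<\Delta$, then for all $\sigma$ and $I$
\begin{align}\label{eq:close}
|g(\sigma)-h(\sigma)|<2\Delta,\qquad|g^*(I)-h^*(I)|<2\Delta,\qquad|s_g(\sigma)-s_h(\sigma)|<4\Delta .
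\end{align}
The parameters $M$ and $\Delta$ below are always integers of size $2^{\bigO(k)}$.
We start with the standard consequence of fast subset convolution for tables with small entries.

\begin{lemma}[Bj\"orklund et al.\ \cite{bhkk}]\label{lem:count}
Let $a$ be a table with entries below $M$.
In time $2^kMk^{\bigO(1)}$ we can compute, for all $I$ and $t$, the number of splits $\sigma$ with $I(\sigma)=I$ and $a(\sigma)=t$.
\end{lemma}

\begin{proof}
For a function $f$ from $2^R$ to a ring, all sums $\sum_{J\subseteq I}f(J)f(I\setminus J)$ can be computed with $\bigO(k^22^k)$ ring operations \cite{bhkk}.
Let $z=2^{k+1}$ and work with the integers modulo $z^{2M}$.
Set $f(\emptyset)=0$ and $f(J)=z^{a(J)}$ for $J\neq\emptyset$.
The desired numbers are the digits of the sums in base $z$.
The integers have $\bigO(kM)$ bits, so a ring operation takes time $Mk^{\bigO(1)}$ \cite{ss}.
\qed
\end{proof}

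Two tables can be counted together.
If $a$ has entries below $M$ and $a'$ has entries below $M'$, then the table
\begin{align}\label{eq:pair}
a+2Ma'
\end{align}
has entries below $2MM'$.
Since $a(\sigma)<2M$, its value on a split $\sigma$ determines both $a(\sigma)$ and $a'(\sigma)$.

The information that we share among similar tables has the following form.

\begin{definition}
A \emph{filter of size $M$} consists of a table $a$ with entries below $M$ and sets $A(I)\subseteq\{0,\dots,2M-2\}$ for $I\subseteq R$, stored as bit arrays.
A split $\sigma$ \emph{passes} the filter if $a(\sigma)\in A(I(\sigma))$.

Let $\calB$ be a set of tables with pairwise distances less than $\Delta$, and let $g\in\calB$.
A \emph{$\Delta$-certificate} for $(\calB,g)$ consists of $g^*$, a filter, and a list $\calL$ of distinct splits, such that
\begin{enumerate}[(i)]
\item every split that has slack zero for some table in $\calB$ passes the filter,
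\item every split in $\calL$ passes the filter, and
\item every split $\sigma\notin\calL$ that passes the filter satisfies $s_g(\sigma)\le10\Delta$.
\end{enumerate}
\end{definition}

So the list contains all splits that pass the filter although they are far from optimum.
A certificate lets us merge any table of $\calB$ without looking at the other splits individually.

\begin{lemma}\label{lem:evaluate}
Given a $\Delta$-certificate for $(\calB,g)$ with filter size $M$ and list $\calL$, and a table $h\in\calB$, we can compute $h^*$ in time $(2^kM\Delta+|\calL|)k^{\bigO(1)}$.
\end{lemma}

\begin{proof}
Combine the table $a$ of the filter with the table $h\bmod14\Delta$ as in (\ref{eq:pair}), and apply Lemma~\ref{lem:count}.
For each $I$ and each residue $t$ modulo $14\Delta$, this gives the number of passing splits $\sigma$ with $I(\sigma)=I$ and $h(\sigma)\equiv t$.
By (ii), subtracting the splits in $\calL$ one by one leaves the corresponding numbers for the passing splits outside $\calL$.
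By (iii) and (\ref{eq:close}), each of these splits satisfies
\begin{align*}
g^*(I)-2\Delta<h(\sigma)<g^*(I)+12\Delta ,
\end{align*}
so its residue determines $h(\sigma)$.
Thus we know which values $h$ takes on the passing splits of $I$ outside $\calL$.
On $\calL$ we evaluate $h$ directly.
By (i), the smallest of all these values is $h^*(I)$.
\qed
\end{proof}

For a subset of $\calB$ with smaller diameter, we want a shorter list.
We will add a filter that tests whether a multiple of the slack is close to an integer.
A random multiplier would do.
The next lemma finds one by the method of pessimistic estimators \cite{raghavan}, with a number of operations that does not depend on the magnitude of the slacks.

\begin{lemma}\label{lem:multiplier}
Let $q\ge32$ be a power of two, and let $x_1,\dots,x_t\ge1/4$ be rational numbers.
Say that $\theta$ \emph{hits} $x$ if $\theta x$ is within distance $10/q$ of an integer.
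In time $\bigO(t(q+\log t))$ we can find a number $\theta\in[1,2)$ with $\bigO(\log(q\max_ix_i))$ bits that hits $x_i$ for at most $176t/q$ indices $i$.
\end{lemma}

\begin{proof}
A \emph{cell} is a half-open interval that arises from $[1,2)$ by repeated halving.
We write $|Q|$ for the length of a cell $Q$.
For each $i$, let $\lambda_i$ be the power of two with $1/(2qx_i)<\lambda_i\le1/(qx_i)$, and let $\Lambda_i=q\lambda_i/4$.
Then
\begin{align*}
\frac1{8x_i}<\Lambda_i\le\frac1{4x_i}\le1 .
\end{align*}
Let $H_i$ be the union of those cells of length $\lambda_i$ that contain a number hitting $x_i$.
For $\theta\in H_i$, the product $\theta x_i$ is within distance $11/q$ of an integer.
When $\theta$ ranges over a cell of length $\Lambda_i$, this product ranges over an interval of length at most $1/4$.
Hence the part of this cell in $H_i$ has measure at most $22/(qx_i)<176\Lambda_i/q$.

For a cell $Q$, let $\pi_i(Q)=176/q$ if $|Q|\ge\Lambda_i$, and otherwise let $\pi_i(Q)$ be the fraction of $Q$ covered by $H_i$.
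The average of $\pi_i$ over the two halves of $Q$ is at most $\pi_i(Q)$.
For $|Q|=\Lambda_i$ this is the estimate just shown, and in all other cases equality holds.

Start with $Q=[1,2)$, where $\sum_i\pi_i(Q)=176t/q$.
Repeatedly move to a half with the smaller sum, preferring the left one, until $|Q|=\min_i\lambda_i$.
Let $\theta$ be the left endpoint of the final cell $Q$.
If $\theta$ hits $x_i$, then $Q\subseteq H_i$ and so $\pi_i(Q)=1$.
This happens for at most $176t/q$ indices.

For the run time, call $i$ \emph{active} if $\lambda_i<|Q|\le\Lambda_i$.
For an inactive index, $\pi_i$ has the same value on both halves, so only active indices affect the choice.
An active index is evaluated by inspecting $|Q|/\lambda_i$ cells, each in constant time, which sums to $\bigO(q)$ over all steps.
The resulting values are multiples of $1/q$.
Steps without an active index leave the left endpoint unchanged, and after sorting the $\lambda_i$ we can skip them.
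\qed
\end{proof}

\begin{lemma}\label{lem:refine}
Suppose we are given a $\Delta$-certificate for $(\calB,g)$ with filter size $M$ and list $\calL$.
Let $b\ge2$ be a power of two that divides $\Delta$, and let $\Delta'=\Delta/b$.
Let $\calB'\subseteq\calB$ have pairwise distances less than $\Delta'$, and let $h\in\calB'$.
In time $(2^kM\Delta+b|\calL|)k^{\bigO(1)}$ we can compute a $\Delta'$-certificate for $(\calB',h)$ with filter size $64bM$ and a list of length at most $6|\calL|/b$.
\end{lemma}

\begin{proof}
Compute $h^*$ by Lemma~\ref{lem:evaluate}.
Let $q=32b$.
Apply Lemma~\ref{lem:multiplier} to the numbers
\begin{align*}
\frac{s_h(\sigma)}{q\Delta'}=\frac{s_h(\sigma)}{32\Delta}\qquad\text{for all }\sigma\in\calL\text{ with }s_h(\sigma)>15\Delta ,
\end{align*}
and let $\theta$ be the result.
If there are no such splits, take $\theta=1$.
For a split $\sigma=(J,J')$, put
\begin{align*}
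D(\sigma)=\Bigl\lfloor\frac{\theta h(J)}{\Delta'}\Bigr\rfloor+\Bigl\lfloor\frac{\theta h(J')}{\Delta'}\Bigr\rfloor-\Bigl\lfloor\frac{\theta h^*(I(\sigma))}{\Delta'}\Bigr\rfloor
\qquad\text{and}\qquad x(\sigma)=\frac{\theta s_h(\sigma)}{\Delta'} .
\end{align*}
Then $x(\sigma)-2<D(\sigma)<x(\sigma)+1$.
Call $\sigma$ \emph{accepted} if $D(\sigma)$ is congruent modulo $q$ to one of $-1,0,\dots,8$.
This is a filter of size $q$ with the table $J\mapsto\lfloor\theta h(J)/\Delta'\rfloor\bmod q$.
By (\ref{eq:pair}), there is a filter of size $2Mq=64bM$ that is passed exactly by the accepted splits that pass the old filter.
This is our new filter.
The new list is
\begin{align*}
\calL'=\{\sigma\in\calL:\sigma\text{ is accepted and }s_h(\sigma)>10\Delta'\},
\end{align*}
so (ii) holds.

For (i), let $\sigma$ have slack zero for some table in $\calB'$.
It passes the old filter.
By (\ref{eq:close}) we have $s_h(\sigma)<4\Delta'$, hence $0\le x(\sigma)<8$ and $-1\le D(\sigma)\le8$.
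So $\sigma$ is accepted.

Next, consider any accepted split $\sigma$ with $s_h(\sigma)>10\Delta'$.
There is an integer $i$ with $iq-2<x(\sigma)<iq+10$.
As $x(\sigma)>10$, we have $i\ge1$.
Therefore
\begin{align}\label{eq:far}
s_h(\sigma)>\frac{(q-2)\Delta'}{2}\ge15\Delta\qquad\text{and}\qquad\theta\text{ hits }\frac{s_h(\sigma)}{q\Delta'} .
\end{align}
If $\sigma$ also passes the old filter, then $s_g(\sigma)>11\Delta$ by (\ref{eq:close}).
The old property (iii) then gives $\sigma\in\calL$, and thus $\sigma\in\calL'$.
This proves the new property (iii).

Finally, (\ref{eq:far}) and the choice of $\theta$ give $|\calL'|\le176|\calL|/q\le6|\calL|/b$.
Writing down the new filter takes time $2^kMbk^{\bigO(1)}$, and $b\le\Delta$.
Together with Lemmata~\ref{lem:evaluate} and~\ref{lem:multiplier}, this gives the run time.
\qed
\end{proof}

Up to constant factors, one application of Lemma~\ref{lem:refine} preserves the product $M\Delta$ and shortens the list in proportion to the diameter.
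We now apply it recursively.

\begin{theorem}\label{thm:merge}
Let $g_1,\dots,g_N$ be tables, and let $\delta_j$ be as in (\ref{eq:delta}).
There is a deterministic implementation of \texttt{\upshape merge} whose run time is at most $2^{\bigO(\sqrt k)}\Phi(p)$ for every real $p\ge1$, where
\begin{align*}
\Phi(p)=2^kpN+3^k\sum_{j=1}^N\min\Bigl(1,\frac{\delta_j}{p}\Bigr).
\end{align*}
In particular, the run time is at most $2^{\bigO(\sqrt k)}\bigl(6^kN\sum_j\delta_j\bigr)^{1/2}$.
\end{theorem}

\begin{proof}
Let $b=2^{\lceil\sqrt k\rceil}$.
We have $\Phi(p')\le b\,\Phi(p)$ for $p\le p'\le bp$, and $\Phi(1)\le2\Phi(p)$ for $p\ge2^k$.
So it suffices to achieve the bound for $p=b^L$ with $0\le L\le\lceil\sqrt k\rceil$.
The procedure computes the $\delta_j$ and uses the best of these values of $p$.

Let $y_j=\sum_{i\le j}\min(\delta_i,p)$ and $Y=y_N$, so that $\Phi(p)=2^kpN+3^kY/p$.
If $Y<p$, then all entries of all tables are below $p$, and it suffices to apply Lemma~\ref{lem:count} to each table.
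Now assume $Y\ge p$.

For $0\le\ell\le L$, a \emph{block of level $\ell$} is a maximal set of indices $j$ with the same value of $\lfloor y_j/b^\ell\rfloor$.
Its \emph{leader} is the table with the smallest index.
Blocks of level $0$ are singletons, and each block of level $\ell<L$ lies in a block of level $\ell+1$.
There are at most $\min(N,2Y/b^\ell)$ blocks of level $\ell$.
If $i<j$ lie in the same block of level $\ell$, then $y_j-y_i<b^\ell\le p$.
Hence none of $\delta_{i+1},\dots,\delta_j$ was truncated, and $\|g_j-g_i\|<b^\ell$.

We compute a $b^\ell$-certificate for the tables of each block of level $\ell$ and its leader.
At level $L$, we merge the leader by enumeration, take the filter of size $1$ that every split passes, and list all splits.
This takes time $3^kk^{\bigO(1)}Y/p$ in total.
For every other block we apply Lemma~\ref{lem:refine} to the certificate of the enclosing block.
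The certificates of level $0$ contain $g_1^*,\dots,g_N^*$.

By induction, a certificate of level $\ell$ has filter size $M_\ell$ and list length $t_\ell$ with
\begin{align*}
M_\ell\,b^\ell=64^{L-\ell}p\qquad\text{and}\qquad t_\ell\le3^k(6/b)^{L-\ell}\le6^L3^kb^\ell/p .
\end{align*}
Up to a factor $k^{\bigO(1)}$, the time for all blocks of level $\ell-1$ is therefore at most
\begin{align*}
N\cdot2^k64^Lp+\frac{2Y}{b^{\ell-1}}\cdot b\cdot\frac{6^L3^kb^\ell}{p}\;\le\;\bigl(64^L+2b^26^L\bigr)\Phi(p)\;=\;2^{\bigO(\sqrt k)}\Phi(p).
\end{align*}
Summing over the levels proves the first claim.
For the second, take $p=\bigl(1.5^k\sum_j\delta_j/N\bigr)^{1/2}\ge1$.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $(G,c,R)$ be an instance with positive integer costs.
With $X=V(G)$ and $\eta=1$, the labeling algorithm deterministically computes an optimum Steiner tree.
For every real $p\ge1$, its run time is at most
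\begin{align*}
2^{\bigO(\sqrt k)}\Bigl(2^kpn+3^k\sum_{e\in E(T_0)}\min\Bigl(1,\frac{c(e)}{p}\Bigr)\Bigr)+\bigO(2^k(n\log n+m)).
\end{align*}
In particular, it runs in time $\bigO(2.45^k\sqrt W\,n+2^k(n\log n+m))$.
\end{theorem}

\begin{proof}
Correctness is Theorem~\ref{thm:correct}.
The function $\mu(x)=\min(1,x/p)$ is monotone and subadditive.
By Theorem~\ref{thm:overhead}, we have $\delta_1\le3k\mst(G)$, and for $j\ge2$ the number $\delta_j$ is at most the cost of the $v_{j-1}$-$v_j$-path in $T_0$.
These paths use each edge at most twice, so
\begin{align*}
\sum_j\mu(\delta_j)\le(3k+2)\sum_{e\in E(T_0)}\mu(c(e)).
\end{align*}
Theorems~\ref{thm:overhead} and~\ref{thm:merge} now give the first bound.
For $p=\sqrt{1.5^kW}$, its first term is at most $2^{\bigO(\sqrt k)}\sqrt{6^kW}\,n$, and $\sqrt6<2.45$.
\qed
\end{proof}

The first bound shows that a few very expensive edges of $T_0$ do little harm, as each contributes at most $2^{\bigO(\sqrt k)}3^k$.
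For real costs we record the following.

\begin{corollary}\label{cor:real}
For arbitrary positive costs and any $X$ and $\eta$, the labeling algorithm runs in time
\begin{align*}
2^{\bigO(\sqrt k)}\sqrt{6^k\,|X|\,\bigl(|X|+\mst(G)/\eta\bigr)}+\bigO(2^k(n\log n+m)).
\end{align*}
In particular, for $0<\varepsilon\le1$, a Steiner tree of cost at most $\smt(R)+\varepsilon W$ can be found in time $\bigO(2.45^kn/\sqrt\varepsilon+2^k(n\log n+m))$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:overhead} gives $\sum_j\delta_j\le3k(|X|+\mst(G)/\eta)$, so the first claim follows from Theorem~\ref{thm:merge}.
For the second, use Theorem~\ref{thm:correct} with $X=V(G)$ and $\eta=\varepsilon W/(2k)$.
\qed
\end{proof}

\section{Pruning}\label{sec:pruning}

To solve instances with real costs exactly, we run the labeling algorithm with decreasing values of $\eta$.
A finer unit makes merging more expensive.
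We compensate for this by using the labels of one run to shrink the set $X$ for the next.
As in \cite{hsv}, we discard a partial solution if its cost plus an estimate of its future cost exceeds an upper bound.
Here the estimate is the label of the complementary terminal set.

After a run with parameters $X$ and $\eta$, define for each edge $e=\{u,v\}$
\begin{align*}
\psi(e)=c(e)+\min_{\emptyset\ne I\subsetneq R}\bigl(l(u,I)+l(v,R\setminus I)\bigr),
\end{align*}
and let
\begin{align*}
S=\Bigl\{e\in E(G):\psi(e)\le\min_{e'\in E(G)}\psi(e')+2k\eta\Bigr\}.
\end{align*}
The set $S$ can be computed in time $\bigO(2^km)$.
Call an edge \emph{$\varepsilon$-useful} if it lies in a connected subgraph of cost at most $\smt(R)+\varepsilon$ that contains $R$.

\begin{lemma}\label{lem:prune}
Let $T$ be an optimum Steiner tree whose vertices of degree at least three belong to $X$.
Then $E(T)\subseteq S$, and every edge in $S$ is $4k\eta$-useful.
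\end{lemma}

\begin{proof}
By Lemma~\ref{lem:labels}(b), every edge $e$ lies in a connected subgraph of cost at most $\psi(e)$ that contains $R$.
In particular, $\psi(e)\ge\smt(R)$.

Now let $e=\{u,v\}\in E(T)$.
Both components of $T-e$ contain terminals, because $T$ is optimum and costs are positive.
Root them at $u$ and $v$.
Every vertex with at least two children then has degree at least three in $T$.
Lemma~\ref{lem:labels}(c) gives $\psi(e)\le\smt(R)+2k\eta$, so $e\in S$.
As $T$ has an edge, the minimum of $\psi$ is at most $\smt(R)+2k\eta$.
Hence $\psi(e')\le\smt(R)+4k\eta$ for all $e'\in S$.
\qed
\end{proof}

From now on, $G$ and $R$ are arbitrary, and the costs are independent random variables.
Each has its own density on $[0,1]$, and all densities are bounded by a known number $\phi\ge1$.
We call such costs \emph{$\phi$-perturbed}.
For example, an adversary may choose for each edge an interval of length $1/\phi$ from which its cost is drawn uniformly.
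This is the model of smoothed analysis used by Beier and V\"ocking \cite{bv}, who also solve perturbed instances by increasing the precision until an optimum is certified.
The next proof is the threshold argument from their work and from the isolation lemma \cite{mvv}.

Let $T^*$ be an optimum Steiner tree, with ties broken by a fixed rule.

\begin{lemma}\label{lem:few}
For $\phi$-perturbed costs and fixed $\varepsilon>0$, the expected number of $\varepsilon$-useful edges outside $T^*$ is at most $\phi\varepsilon m$.
\end{lemma}

\begin{proof}
Fix an edge $e$ and the costs of all other edges.
If $R$ is not connected in $G-e$, then $e$ always lies in $T^*$.
Otherwise, let $\alpha$ be the cost of an optimum Steiner tree in $G-e$.
Let $\beta$ be the minimum of $c(E(H)\setminus\{e\})$ over all connected subgraphs $H$ that contain $R$ and $e$.
Neither number depends on $c(e)$.
If $e$ is $\varepsilon$-useful and not in $T^*$, then $\smt(R)=\alpha$ and
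\begin{align*}
\alpha\le c(e)+\beta\le\alpha+\varepsilon .
\end{align*}
This confines $c(e)$ to an interval of length $\varepsilon$, which has probability at most $\phi\varepsilon$.
\qed
\end{proof}

Let $\rho=2^{\lceil k/2000\rceil}$.
Start with $X=V(G)$ and $\eta=1/\phi$, and repeat the following round.
\begin{enumerate}
\item Run the labeling algorithm with $X$ and $\eta$, and compute $S$.
\item If $S$ contains no cycle, return the minimal subtree of $(V(G),S)$ that contains $R$.
\item Let $X$ consist of $R$ and all vertices that are incident to at least three edges of $S$.
\item If $\eta\le2^{-k}/\phi$, run the unrounded version of the algorithm with $X$ and return its result.
Otherwise, replace $\eta$ by $\eta/\rho$.
\end{enumerate}

\begin{theorem}\label{thm:smoothed}
This procedure always returns an optimum Steiner tree.
For $\phi$-perturbed costs, its expected run time is $\bigO(2.45^k\sqrt{\phi mn}+2^k(n\log n+m))$.
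\end{theorem}

\begin{proof}
By Lemma~\ref{lem:prune} and induction, $E(T^*)\subseteq S$ in every round, and $X$ always contains the vertices of degree at least three of $T^*$.
So step 2 can only return $T^*$, and step 4 can only return an optimum tree.

Round $i$ uses $\eta_i=\rho^{1-i}/\phi$.
Hence there are at most $2001$ rounds, and all work outside the merge steps takes time $\bigO(2^k(n\log n+m))$.

Suppose that round $i$ reaches step 3.
Then $z=|S\setminus E(T^*)|\ge1$, as $S$ contains a cycle.
A vertex of the new set $X$ is a terminal, or one of the at most $k-2$ vertices of degree at least three in $T^*$, or an endpoint of one of these $z$ edges.
Thus $|X|\le2k-2+2z\le2kz$.
Let $N_{i+1}$ be the size of this set, with $N_{i+1}=0$ if step 3 of round $i$ is not reached.
By Lemmata~\ref{lem:prune} and~\ref{lem:few},
\begin{align}\label{eq:expected}
\Exp[N_{i+1}]\le8k^2\phi\,\eta_i\,m .
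\end{align}
Also, $N_1=n\le2m=2\phi\eta_1m$.
So $\Exp[N_i]\le8k^2\rho\,\phi\,\eta_i\,m$ holds for every round.

Since $\eta_i\le1$ and all costs are at most $1$, we have $N_i+\mst(G)/\eta_i\le2n/\eta_i$.
By Corollary~\ref{cor:real} and Jensen's inequality, the expected time for the merge steps of round $i$ is at most
\begin{align*}
2^{\bigO(\sqrt k)}\sqrt{6^k\,\Exp[N_i]\,n/\eta_i}\;\le\;2^{\bigO(\sqrt k)}\sqrt{6^k\rho\,\phi mn}\;=\;\bigO\bigl(2.45^k\sqrt{\phi mn}\bigr),
\end{align*}
because $6\cdot2^{1/2000}<2.45^2$.
Finally, the unrounded version is run only in the first round with $\eta_i\le2^{-k}/\phi$.
By (\ref{eq:expected}), its merges take expected time $\bigO(3^kk^22^{-k}m)=\bigO(2^km)$.
\qed
\end{proof}

\section{Discussion}\label{sec:discussion}

The quantity $\sqrt{6^kmn}$ behind Theorem~\ref{thm:smoothed} is the geometric mean of the terms $3^kn$ and $2^km$ in (\ref{eq:old}).
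For constant $\phi$, the theorem therefore removes almost half of the gap between their exponents whenever the merge step is the bottleneck.

Theorem~\ref{thm:main} also holds for the group Steiner tree problem with $k$ groups.
In step 2 of Figure~\ref{fig:algorithm}, one uses the distance to the nearest vertex of each group.
With $X=V(G)$, the proof of Lemma~\ref{lem:labels} applies after choosing one representative of each group, where a vertex that represents several groups gives up one of them at a time.
No edges of very high cost need to be added.

Our results concern worst-case and expected run times, and we have not implemented the algorithm.
The factors $2^{\bigO(\sqrt k)}$ are large, and a list can hold almost $3^k$ splits.
It remains to be seen whether sharing merges among neighbors helps within a solver such as that of \cite{hsv}.

Finally, the method needs tables that change slowly along the graph.
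It gives nothing for general directed graphs, or for worst-case integer costs if most edges of a minimum spanning tree cost $1.5^k$ or more.
We do not know whether the base $\sqrt6$ can be reached with a near-linear dependence on the graph for arbitrary costs, nor whether the base $2$ can be reached in this way for unit costs.

\begin{thebibliography}{99}

\bibitem{avw}
Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026)

\bibitem{bv}
Beier, R., V\"ocking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 35(4), 855--881 (2006)

\bibitem{bhkk}
Bj\"orklund, A., Husfeldt, T., Kaski, P., Koivisto, M.: Fourier meets M\"obius: fast subset convolution. In: Proc.\ STOC, pp.\ 67--74 (2007)

\bibitem{bgsv}
Bringmann, K., Grandoni, F., Saha, B., Vassilevska Williams, V.: Truly subcubic algorithms for language edit distance and RNA folding via fast bounded-difference min-plus product. SIAM J. Comput. 48(2), 481--512 (2019)

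\bibitem{cl}
Chan, T.M., Lewenstein, M.: Clustered integer 3SUM via additive combinatorics. In: Proc.\ STOC, pp.\ 31--40 (2015)

\bibitem{cdxz}
Chi, S., Duan, R., Xie, T., Zhang, T.: Faster min-plus product for monotone instances. In: Proc.\ STOC, pp.\ 1529--1542 (2022)

\bibitem{dreyfus}
Dreyfus, S.E., Wagner, R.A.: The Steiner problem in graphs. Networks 1(3), 195--207 (1971)

\bibitem{emv}
Erickson, R.E., Monma, C.L., Veinott, A.F.: Send-and-split method for minimum-concave-cost network flows. Math. Oper. Res. 12(4), 634--664 (1987)

\bibitem{fkp}
Fischer, N., Kaliciak, P., Polak, A.: Deterministic 3SUM-hardness. In: Proc.\ ITCS (2024)

\bibitem{fibheap}
Fredman, M.L., Tarjan, R.E.: Fibonacci heaps and their uses in improved network optimization algorithms. J. ACM 34(3), 596--615 (1987)

\bibitem{fuchs}
Fuchs, B., Kern, W., M\"olle, D., Richter, S., Rossmanith, P., Wang, X.: Dynamic programming for minimum Steiner trees. Theory Comput. Syst. 41(3), 493--500 (2007)

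\bibitem{fkw}
Fuchs, B., Kern, W., Wang, X.: Speeding up the Dreyfus--Wagner algorithm for minimum Steiner trees. Math. Methods Oper. Res. 66(1), 117--125 (2007)

\bibitem{hm}
Hajiaghayi, M., Mittal, D.: Weighted Steiner tree in subexponential time. arXiv:2612.02338 (2026)

\bibitem{hsv}
Hougardy, S., Silvanus, J., Vygen, J.: Dijkstra meets Steiner: a fast exact goal-oriented Steiner tree algorithm. Math. Program. Comput. 9(2), 135--202 (2017). arXiv:1406.0492

\bibitem{jpsx}
Jin, C., Park, J., Saha, B., Xu, Y.: Deterministic monotone min-plus product and convolution. Preprint (2026)

\bibitem{karp}
Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp.\ 85--103. Plenum Press (1972)

\bibitem{mvv}
Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica 7(1), 105--113 (1987)

\bibitem{nederlof}
Nederlof, J.: Fast polynomial-space algorithms using inclusion-exclusion. Algorithmica 65(4), 868--884 (2013)

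\bibitem{raghavan}
Raghavan, P.: Probabilistic construction of deterministic algorithms: approximating packing integer programs. J. Comput. Syst. Sci. 37(2), 130--143 (1988)

\bibitem{ss}
Sch\"onhage, A., Strassen, V.: Schnelle Multiplikation gro{\ss}er Zahlen. Computing 7, 281--292 (1971)

\bibitem{stoian}
Stoian, M.: Truly sub-$3^n$ min-sum subset convolution and join ordering. arXiv:2610.10282 (2026)

\bibitem{vygen}
Vygen, J.: Faster algorithm for optimum Steiner trees. Inf. Process. Lett. 111, 1075--1079 (2011)

\end{thebibliography}

\end{document}
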